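# Instance-Optimal Learning of Drifting Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a discrete distribution that changes over time, given one sample per step. Existing adaptive algorithms compete with the best window of recent samples. We compete instead with an oracle that knows the entire sequence of distributions up to a relabeling of the symbols. For $T$ samples and total drift $V$, we show that this is possible with vanishing regret if and only if $V=o(\log T)$. We also determine the optimal regret. For $1\le V\le\log T$, it is $\Theta((V/\log T)^{1/3})$ with respect to the oracle's error, and $\Theta((V/\log T)^{2/3})$ with respect to any fixed multiple $\kappa\ge3$ of that error. Our algorithms need no knowledge of the drift or of the support, which can be infinite and can change over time.

## 1 INTRODUCTION

Let $X_1,\dots,X_T$ be independent samples from distributions $\mu_1,\dots,\mu_T$ over $\mathbb N$. We call $\mu=(\mu_1,\dots,\mu_T)$ the *trajectory*, and we want to estimate $\mu_T$ in the distance $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$. We measure the recent drift and the total drift by
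$$\Delta_r=\max_{0\le t<r}\|\mu_T-\mu_{T-t}\|_{\rm TV},\qquad V=\sum_{t<T}\|\mu_{t+1}-\mu_t\|_{\rm TV}.$$

The standard estimator is the empirical distribution $\hat\mu^{[r]}$ of the last $r$ samples. Mazzetto (2024) chooses $r$ from the data and obtains, with probability $0.99$, the error
$$O\Big(\min_{r\le T}\Big[\Lambda_r(\mu_T)+\sqrt{\tfrac{\log\log(r+2)}{r}}+\Delta_r\Big]\Big),\tag{1}$$
where $\Lambda_r(\nu)=\sum_i\min\{\nu(i),\sqrt{\nu(i)/r}\}$. This holds for any support, and it improves when $\mu_T$ is simple.

### 1.1 Limitations of Existing Work

The aim of a distribution-dependent bound is to do as well as each instance allows. However, (1) only describes what a window can do, and this can be far from what is possible.

Consider $J\approx\sqrt{\log T}$ seasons of equal length that alternate between the uniform distributions on two disjoint sets of $k=T/\sqrt J$ symbols. A window shorter than two seasons contains $o(k)$ symbols. Any longer window takes at least a third of its samples from the wrong set. Thus every window has error at least $1/3$. Yet assigning $1/k$ to each symbol seen in a season of the current kind gives error $o(1)$. Seasonality is only one example. Symbols can also follow common trends or life cycles, and we want one algorithm that exploits any such structure.

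Without drift, such an algorithm exists. Valiant and Valiant (2016) match, up to an additive $o(1)$, an oracle that knows the distribution up to relabeling. Their argument uses the fact that symbols with equal counts are interchangeable. This fails under drift, because arrival times are informative and no two observed symbols share them.

## 2 MAIN RESULT

As in Valiant and Valiant (2016), an estimator outputs a nonnegative summable vector. Normalizing this vector at most doubles the error. An estimator is *symmetric* if permuting the labels of the samples permutes its output in the same way. In particular, it assigns zero to unobserved symbols. Our benchmark is
$$\mathrm{opt}_t(\mu)=\inf_{A\text{ symmetric}}\mathbb E\,\|A(X_1,\dots,X_t)-\mu_t\|_{\rm TV}.$$
The infimum is taken separately for each trajectory, so the oracle knows everything except the names of the symbols. It is at least as accurate as any method that does not rely on those names, including the algorithm behind (1).

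**Theorem 2.1.** *There are two algorithms, whose only input is $X_1,\dots,X_T$, that satisfy respectively, for every trajectory and every $T\ge2$,*
$$\text{(a)}\quad \mathbb E\|\hat\mu-\mu_T\|_{\rm TV}\le \mathrm{opt}_T(\mu)+O\Big(\min_{r\le T}\Big[\sqrt{\frac{T}{r\log T}}+\Delta_r\Big]+\frac V{\log T}\Big),$$
$$\text{(b)}\quad \mathbb E\|\hat\mu-\mu_T\|_{\rm TV}\le 3\,\mathrm{opt}_T(\mu)+O\Big(\min_{r\le T}\Big[\sqrt{\frac{(V+1)T}{r\log^2T}}+\Delta_r\Big]\Big).$$

The trade-off between statistical error and drift error now controls only the *excess* over the oracle, and it is uniform over all supports. In the seasonal example, both algorithms have error $o(1)$.

To show optimality, we consider the online problem, where $\hat\mu_t$ is computed from $X_1,\dots,X_t$. For $\kappa\ge1$, define
$$\mathrm{Reg}_\kappa(T,V)=\inf_{\hat\mu_1,\dots,\hat\mu_T}\ \sup_{\mu}\ \frac1T\sum_{t=1}^T\Big(\mathbb E\|\hat\mu_t-\mu_t\|_{\rm TV}-\kappa\,\mathrm{opt}_t(\mu)\Big),$$
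where the supremum is over trajectories with total drift at most $V$.

**Theorem 2.2.** *For all sufficiently large $T$, the following hold.*

*(a) For every $V\ge0$,*
$$\mathrm{Reg}_1(T,V)=\Theta\Big(\min\Big\{1,\ \Big(\frac V{\log T}\Big)^{1/3}+\frac1{\sqrt{\log T}}\Big\}\Big).$$

*(b) For fixed $\kappa\ge3$ and every $V\ge1$,*
$$\mathrm{Reg}_\kappa(T,V)=\Theta\Big(\min\Big\{1,\ \Big(\frac V{\log T}\Big)^{2/3}\Big\}\Big).$$
*The lower bound in (b) holds for every fixed $\kappa\ge1$. Its constant and the required size of $T$ depend on $\kappa$.*

Hence, for every fixed $\kappa\ge1$, the regret vanishes **if and only if $V=o(\log T)$**. The distribution can be completely replaced an unbounded number of times, and knowing how it evolves still gives only a vanishing advantage. Once the drift is of order $\log T$, no algorithm is competitive within any constant factor. The case $V=0$ contains the theorem of Valiant and Valiant (2016).

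The algorithms of Theorem 2.1 are not efficient. Section 3.4 gives a polynomial-time version of (a) in which $\log T$ is replaced by $\log T/\log\log T$.

**Technical contribution.** We view the arrival times of a symbol as a noisy encoding of its identity. Conveying $\log T$ bits in this way costs about $\log^2T/T$ drift per symbol, so only about $VT/\log^2T$ symbols can be identified. On the other symbols, we show that the oracle is matched by a rule from a small fixed class (Proposition 3.4). Selecting such a rule with leading constant one requires an accurate estimate of its loss. We obtain this estimate by removing up to $\Theta(\log T)$ occurrences of a symbol at a time, extending the leave-one-out idea of Good and Turing.

## 3 ALGORITHM

We replace any output of total mass above $2$ with zero. This never increases the error, and it bounds the error by $3/2$. We may therefore assume that $T$ is large and that $V\le\log^2T$, since otherwise Theorem 2.1 is trivial. A term is *negligible* if it is $O(1/\log T)$. We write $a\wedge b=\min\{a,b\}$, and $|y|$ for the sum of the entries of $y$.

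Let $M=\lfloor(\log T)/200\rfloor$, and let $B$ be the largest multiple of $M^2$ not exceeding $T^{1/10}$. Note that $e^{5M}\le\sqrt B$. Split time into consecutive blocks $I_1,\dots,I_B$ whose lengths differ by at most one. The *profile* $N(i)\in\mathbb Z_{\ge0}^B$ lists the number of occurrences of symbol $i$ in each block.

### 3.1 Replacing the Oracle with a Simple Rule

Let $\mathcal Y=\{y\in\mathbb Z_{\ge0}^B:1\le|y|\le M^2\}$ and $\Theta=\{jM^2/(TB):0\le j\le B\}$. Given distributions $w$ on $[M^2]$ and $q$ on $[B]$, let $P_{w,q}$ be the law on $\mathcal Y$ obtained by drawing $|y|$ from $w$ and then drawing $y$ from the multinomial law with probabilities $q$.

An *atom* is a triple $(\vartheta,w,q)$, where $\vartheta\in\Theta$ and all entries of $w$ and $q$ are multiples of $T^{-2}$. A list of $B^5$ atoms defines the *rule*
$$f(y)=\operatorname*{argmin}_{a\in\Theta}\sum_{j\le B^5}P_{w_j,q_j}(y)\,|a-\vartheta_j|\qquad(y\in\mathcal Y),$$
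with ties broken downward and $f=0$ outside $\mathcal Y$. The class $\mathcal F$ of all rules depends only on $T$, and $\log|\mathcal F|\le B^7$.

For the analysis, we couple the samples with Poisson variables. Let $\eta_b=1-\sum_i\min_{t\in I_b}\mu_t(i)$, which is at most the total drift inside $I_b$. For $t\in I_b$, write
$$\mu_t=(1-\eta_b)\nu_b+\eta_b\mu_t',$$
where $\nu_b$ and $\mu'_t$ are distributions. Then $\|\mu_t-\nu_b\|_{\rm TV}\le\eta_b$, and so $\sum_b\|\nu_{b+1}-\nu_b\|_{\rm TV}\le2V$.

We generate the samples as follows. Each $t\in I_b$ is independently *flagged* with probability $\eta_b$, in which case $X_t\sim\mu'_t$. The unflagged times of $I_b$ receive, in order, the initial entries of an independent i.i.d. sequence from $\nu_b$. Let $R$ be the set of symbols that appear at flagged times.

Set $n=(1+1/B)T/B$ and draw independent $n_b\sim\mathrm{Poi}(n)$. Let $Y_b(i)$ count $i$ among the first $n_b$ entries of the sequence of block $b$. The variables $Y_b(i)$ are independent Poisson variables with means $\lambda_b(i)=n\nu_b(i)$. They are also independent of the flags and of the flagged samples.

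**Proposition 3.1.** *Let $D_0=R\cup\{i:N(i)\ne Y(i)\}$, and let $\mathcal E$ be the event that $n_b\ge|I_b|$ for all $b$. Then $\mathbb E|D_0|=O((V+1)T/B)$ and $\Pr(\mathcal E^c)=O(B^4/T)$.*

*Proof.* The size of $D_0$ is at most twice the number of flagged times plus $\sum_b\big|n_b-|I_b|\big|$. The expectation of this bound is $O(VT/B+T/B+\sqrt{TB})$. The second claim follows from Chebyshev's inequality and a union bound, since $n-|I_b|\ge T/B^2-1$. ∎

Call a symbol $i$ *regular* if
$$\mu_T(i)\le \frac{M^2}T,\qquad|\lambda(i)|\le \frac{M^2}2,\qquad\sum_{b<B}|\lambda_{b+1}(i)-\lambda_b(i)|\le \frac{M^2}B.$$
Summed over $i$, the three left-hand sides are at most $1$, $2T$ and $4nV$. Hence only $O((V+1)T/M^2)$ symbols are irregular.

For regular $i$ with $\lambda(i)\neq0$, let $P_i$ be the law of $Y(i)$ conditioned on $Y(i)\in\mathcal Y$. The next proposition shows that a profile carries too little information to identify a typical regular symbol.

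**Proposition 3.2.** $\sum_{y\in\mathcal Y}\sup_iP_i(y)\le B^{3/2}$.

*Proof.* Let $\mathrm{Poi}_\lambda$ be the product Poisson law with mean vector $\lambda$. Group the blocks into $M$ consecutive runs of $B/M$ blocks. For the mean vector $\lambda$ of a regular symbol, let $h_g=\lceil(B/M)\max_{b\in\text{run }g}\lambda_b\rceil$. Regularity gives
$$\sum_gh_g\le|\lambda|+2M\le M^2,\qquad\sum_g|h_{g+1}-h_g|\le2M.$$
Counting $h_1$ and the signs and sizes of the increments, there are at most $(M^2+1)16^M$ possible vectors $h$.

Let $\lambda^h$ equal $h_gM/B$ on run $g$. Since $\lambda\le\lambda^h$ and $|\lambda^h|\le|\lambda|+2M$, we have $\mathrm{Poi}_\lambda\le e^{2M}\mathrm{Poi}_{\lambda^h}$. Therefore
$$\sum_y\sup_{i\text{ regular}}\mathrm{Poi}_{\lambda(i)}(y)\le(M^2+1)(16e^2)^M.$$

It remains to account for the conditioning. We have $\mathrm{Poi}_\lambda(\mathcal Y)\ge1-e^{-|\lambda|}-|\lambda|/M^2\ge(1\wedge|\lambda|)/8$. Let $y^-$ be $y$ with its first nonzero entry decreased by one. Then $\mathrm{Poi}_\lambda(y)\le|\lambda|\,\mathrm{Poi}_\lambda(y^-)$, so
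$$P_i(y)\le8\big(\mathrm{Poi}_{\lambda(i)}(y)+\mathrm{Poi}_{\lambda(i)}(y^-)\big).$$
The map $y\mapsto y^-$ is at most $B$-to-one. The sum in the statement is thus at most $8(B+1)(M^2+1)(16e^2)^M\le Be^{5M}\le B^{3/2}$. ∎

Under such a bound, a symmetric estimator gains little by processing the symbols jointly.

**Proposition 3.3.** *Let $W_i\sim P_i$, $i\in[k]$, be independent, and let $\vartheta_i\in\Theta\subset[0,h]$. Assume $|\Theta|\sum_y\max_iP_i(y)\le\Gamma$. Define $Q_i=\delta_{\vartheta_i}\otimes P_i$, $Q=\frac1k\sum_iQ_i$, and $\beta=\min_{g}\mathbb E_{(\vartheta,y)\sim Q}|g(y)-\vartheta|$.*

*(i) Every permutation-equivariant map $a:\mathcal Y^k\to[0,h]^k$ satisfies*
$$\mathbb E\sum_i|a_i(W)-\vartheta_i|\ge k\beta-h\sqrt{k\Gamma(1+\log k)}.$$

*(ii) For every $m$, some average of $m$ of the $Q_i$, with repetitions allowed, is within total variation distance $\sqrt{\Gamma/m}$ of $Q$.*

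The proof is deferred to Appendix A. We can now prove the result on which both algorithms rely.

**Proposition 3.4.** *There are a random set $D$ with $\mathbb E|D|=O((V+1)T/M^2)$ and a random rule $f^*\in\mathcal F$ such that*
$$\mathbb E\sum_{i\notin D}|f^*(N(i))-\mu_T(i)|\le2\,\mathrm{opt}_T(\mu)+O(1/\log T).$$

*Proof.* Let $D$ consist of $D_0$, the irregular symbols, and the symbols with $|Y(i)|>M^2$. Its expected size is as claimed. Let $S$ be the set of regular $i\notin R$ with $Y(i)\in\mathcal Y$, so that $\mathbb E|S|\le2T$. Let $m_0=\sum_{i:N(i)=0}\mu_T(i)$. A symbol outside $D$ is unobserved or lies in $S$. Thus every rule satisfies
$$\sum_{i\notin D}|f(N(i))-\mu_T(i)|\le m_0+\sum_{i\in S}|f(Y(i))-\mu_T(i)|.\tag2$$

Fix a symmetric estimator $A$. Put $h=M^2/T$ and $a_i=(A(X)(i)\wedge h)\mathbf 1_{\mathcal E}$. The estimator vanishes on unobserved symbols, and every symbol in $S\setminus D_0$ is observed. Hence
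$$\|A(X)-\mu_T\|_1\ge m_0+\sum_{i\in S}|a_i-\mu_T(i)|-h|D_0|-M^2\mathbf 1_{\mathcal E^c}.\tag3$$
The last two terms have negligible expectation. For $i\in S$, let $\vartheta_i$ be $\mu_T(i)$ rounded to $\Theta$. Replacing $\mu_T(i)$ by $\vartheta_i$ changes each sum over $S$ by at most $h|S|/B$, which also has negligible expectation.

Now condition on the flags, the flagged samples, the set $S$, and $(Y(i))_{i\notin S}$. The vectors $(Y(i))_{i\in S}$ are then independent with laws $P_i$. Given these vectors, the first $n_b$ entries of each sequence are in uniformly random order, and on $\mathcal E$ they determine $X$. A permutation of $S$ fixes the flagged samples and the event $\mathcal E$. By the symmetry of $A$, the average of $(a_i)_{i\in S}$ over the orderings is an equivariant function of $(Y(i))_{i\in S}$.

By Proposition 3.2, we may apply Proposition 3.3 with $\Gamma=B^3$. Part (i) and Jensen's inequality show that the conditional expectation of $\sum_{i\in S}|a_i-\vartheta_i|$ is at least
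$$|S|\beta-O(hB^{3/2}|S|^{3/4}).$$

Next apply part (ii) with $m=B^5$. Each $P_i$ has the form $P_{w,q}$, and rounding $w$ and $q$ changes it by at most $1/T$ in total variation. We obtain $B^5$ atoms whose mixture is within $2/B$ of $Q$. The corresponding rule $f^*$ is optimal for this mixture, since a median can be chosen in $\Theta$. It is determined by the conditioning and does not depend on $A$. Hence the conditional expectation of $\sum_{i\in S}|f^*(Y(i))-\vartheta_i|$ is at most
$$|S|\beta+4h|S|/B.$$
Both error terms have negligible expectation. Combine these bounds with (2) and (3), and take the infimum over $A$. ∎

### 3.2 Competing Within a Factor of Three

The set $D$ is unknown, but a window estimator can repair a rule on any small set. Let $\|x\|_{(k)}$ be the sum of the $k$ largest values of $|x(i)|$, and let $\mu^{[r]}=\mathbb E\hat\mu^{[r]}$. We have
$$\|\hat\mu^{[r]}-\mu^{[r]}\|_{(k)}\le\sqrt k\,\|\hat\mu^{[r]}-\mu^{[r]}\|_2,\qquad\mathbb E\|\hat\mu^{[r]}-\mu^{[r]}\|_2^2\le\frac1r,\qquad\|\mu^{[r]}-\mu_T\|_1\le2\Delta_r.\tag4$$

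*Proof of Theorem 2.1(b).* Hold out the last block, and let $\hat\nu$ be its empirical distribution. Let $N'$ and $v_r$ be $N$ and $\hat\mu^{[r]}$ with the contribution of this block set to zero. For $f\in\mathcal F$, $r\le T$ and $k\ge0$, form a *candidate* as follows. Start from $u=f(N'(\cdot))$, and overwrite it with $v_r$ on a set $\hat D$ of $k$ coordinates where $|u-v_r|$ is largest. There are at most $|\mathcal F|T(T+1)$ distinct candidates.

Let $\Phi$ contain the vectors $\mathrm{sign}(c-c')$ for all pairs of candidates. The algorithm returns the candidate $\hat c$ that minimizes $\max_{\phi\in\Phi}|\langle\phi,\hat c-\hat\nu\rangle|$. For any candidate $c$, the test $\phi=\mathrm{sign}(\hat c-c)$ gives
$$\|\hat c-\mu_T\|_1\le3\|c-\mu_T\|_1+2\max_{\phi\in\Phi}|\langle\phi,\hat\nu-\mu_T\rangle|.$$
Fix $r\ge T/M^2$, as the claim is trivial for smaller $r$. The set $\Phi$ is independent of $\hat\nu$. By Hoeffding's inequality, the expected maximum is at most $2\Delta_r+O(\sqrt{B^8/T})$, and the second term is negligible.

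Let $D'$ be $D$ together with the symbols of the last block. Consider the candidate $c$ built from $f^*$, $r$ and $k=|D'|$, and put $e=\|v_r-\mu_T\|_{(k)}$. The choice of $\hat D$ gives
$$\sum_{D'\setminus\hat D}|u-\mu_T|\le e+\sum_{D'\setminus\hat D}|u-v_r|\le e+\sum_{\hat D\setminus D'}|u-v_r|\le2e+\sum_{\hat D\setminus D'}|u-\mu_T|.$$
Therefore $\|c-\mu_T\|_1\le\sum_{i\notin D'}|f^*(N(i))-\mu_T(i)|+3e$. By (4) and the Cauchy–Schwarz inequality,
$$\mathbb Ee\le\sqrt{\mathbb E|D'|/r}+2\Delta_r+|I_B|/r.$$
The last term is negligible, and Proposition 3.4 completes the proof. ∎

### 3.3 Competing With Leading Constant One

Let $H=M/T$, and let $\mathcal F_0$ contain the truncated rules $y\mapsto(f(y)\wedge H)\mathbf 1\{|y|\le M\}$ for $f\in\mathcal F$. Define
$$L(f)=\sum_{i:|N(i)|\le M}\big|f(N(i))-(\mu_T(i)\wedge H)\big|.$$
Each symbol in $D$ contributes at most $H$ to this sum, so Proposition 3.4 gives
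$$\mathbb E\min_{f\in\mathcal F_0}L(f)\le2\,\mathrm{opt}_T(\mu)+O((V+1)/M).\tag5$$
Minimizing $L$ over $\mathcal F_0$ is equivalent to minimizing
$$G(f)=L(f)-L(0)=\sum_if(N(i))-2\sum_i\big(f(N(i))\wedge\mu_T(i)\big).$$

We estimate the last sum by polynomial approximation, using two classical facts (see DeVore and Lorentz, 1993).

- *Timan's theorem.* A $1$-Lipschitz function on $[-1,1]$ has a polynomial approximation of degree at most $M$ with error $O(\sqrt{1-x^2}/M+1/M^2)$ at each $x$.
- *The Markov brothers' inequality.* If $p$ has degree at most $M$ and $|p|\le1$ on $[-1,1]$, then $|p^{(l)}|\le\mathsf T_M^{(l)}(1)$ on $[-1,1]$, where $\mathsf T_M$ is the Chebyshev polynomial.

Let $U=48M$. For each $a\in[0,2M]$, we obtain a polynomial $p_a(x)=\sum_{l\le M}c_l(a)x^l$, with $p_0=0$, such that
$$|p_a(x)-(a\wedge x)|=O\big(\sqrt{x/M}+1/M\big)\ \text{ on }[0,U],\qquad\sum_l\sup_a|c_l(a)|\,U^l\le U6^M.\tag6$$
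The second bound uses $|p_a|\le U$ on $[0,U]$ and $\sum_l2^l\mathsf T_M^{(l)}(1)/l!=\mathsf T_M(3)\le6^M$.

For $B/M\le j\le B$, let $r_j$ be the total length of the last $j$ blocks. Define
$$\psi_{j,f}(y)=\sum_z|z|!\,\prod_b\binom{y_b}{z_b}\;c_{|z|}\big(jn\,f(y-z)\big),$$
$$\hat G_j(f)=\sum_if(N(i))-\frac2{jn}\sum_i\psi_{j,f}(N(i)).$$
Here $z$ ranges over the integer vectors $0\le z\le y$ with $|z|\le M$ that are supported on the last $j$ blocks. The definition is valid because $jnH\le2M$. In words, we evaluate the rule after removing recent occurrences of a symbol, and the removed occurrences estimate powers of its current probability.

For a vector $v$ and a function $g$ on $\mathcal F_0$, let $\|(v,g)\|=\|v\|_{(\lceil3T/M\rceil)}+\max_f|g(f)|$. Put
$$Z=(\mu_T,G),\qquad Z_j=(\hat\mu^{[r_j]},\hat G_j),\qquad\xi_j=C_0\sqrt{B/(jM)},$$
where $C_0$ is a sufficiently large absolute constant.

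**Proposition 3.5.** *With probability $1-O(1/M)$, we have $\|Z_j-Z\|\le\xi_j+6\Delta_{r_j}$ for all $B/M\le j\le B$.*

*Proof.* Let $k=\lceil3T/M\rceil$. By (4) and McDiarmid's inequality, the first component has error at most $2\sqrt{k/r_j}+2\Delta_{r_j}$ for all $j$, except with probability $Be^{-k/2}$.

For the second component, fix $j$ and $f$, and put $s=jn\ge T/M$. Let $\theta_i$ be the sum of $\lambda_b(i)$ over the last $j$ blocks. Then $\sum_i\theta_i=s$ and $\|\theta/s-\mu_T\|_{\rm TV}\le\Delta_{r_j}+V/j$. With $d_i(y)=\psi_{j,f}(y)-(sf(y)\wedge\theta_i)$, we get
$$|\hat G_j(f)-G(f)|\le\frac2s\Big|\sum_id_i(N(i))\Big|+4\Delta_{r_j}+\frac{4V}j.$$
The last term is negligible.

The function $d_i$ vanishes unless $1\le|y|\le2M$. By Vandermonde's identity, the weights of the terms with $|z|=l$ in $\psi_{j,f}(y)$ sum to at most $|y|^l$. Thus (6) gives $|d_i|\le2U6^M\le\sqrt B$. With probability $1-1/M$, we have $|D_0|\le M\,\mathbb E|D_0|$. On this event, replacing $N$ by $Y$ changes the normalized sum negligibly, for all $j$ and $f$.

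The variables $d_i(Y(i))$ are independent. Their variances sum to at most $2BT$, because $\sum_i\Pr(Y(i)\ne0)\le2T$. Apply Bernstein's inequality and a union bound over $j$ and $f$. With probability $1-1/T$, each sum is within $O(\sqrt{B^8T}+B^8)=O(T/B)$ of its mean. This is negligible after division by $s$.

It remains to bound the mean. If $Y\sim\mathrm{Poi}_\lambda$ and $g$ is bounded, shifting the summation index gives
$$\mathbb E\Big[\prod_b\binom{Y_b}{z_b}g(Y-z)\Big]=\prod_b\frac{\lambda_b^{z_b}}{z_b!}\;\mathbb Eg(Y).$$
By the multinomial theorem,
$$\mathbb E\,\psi_{j,f}(Y(i))=\mathbb E\,p_{sf(Y(i))}(\theta_i).$$
By (6) and Cauchy–Schwarz, the symbols with $\theta_i\le U$ contribute at most
$$\sum_i\Pr(Y(i)\ne0)\cdot O\big(\sqrt{\theta_i/M}+1/M\big)=O\big(\sqrt{Ts/M}+T/M\big).$$
If $\theta_i>U$, then $|p_a(\theta_i)|\le U(6\theta_i/U)^M\le Ue^{\theta_i/8}$. Moreover,
$$\Pr(f(Y(i))\neq0)\le\Pr(\mathrm{Poi}(\theta_i)\le M)\le2^Me^{-\theta_i/2}\le e^{-3\theta_i/8}.$$
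Hence $|\mathbb Ed_i(Y(i))|\le2\theta_ie^{-12M}$, and these symbols contribute at most $2se^{-12M}$. After division by $s$, the total is $O(\sqrt{T/(sM)})=O(\sqrt{B/(jM)})$. ∎

We now use the window comparison of Mazzetto (2024), applied to the estimated losses of all the rules at once.

> **Algorithm 1: Instance-Optimal Learning Under Drift**
>
> 1. Compute $Z_j$ for $j=B/M,\dots,B$.
> 2. Let $\hat\jmath$ be the largest index such that $\|Z_j-Z_l\|\le4\xi_l$ whenever $B/M\le l\le j\le\hat\jmath$.
> 3. Let $\tilde\mu=\hat\mu^{[r_{\hat\jmath}]}$, and let $\hat f$ minimize $\hat G_{\hat\jmath}$ over $\mathcal F_0$.
> 4. Return $\hat\mu(i)=\tilde\mu(i)$ if $|N(i)|>M$, and $\hat\mu(i)=\hat f(N(i))+(\tilde\mu(i)-H)_+$ otherwise.

*Proof of Theorem 2.1(a).* Work on the event of Proposition 3.5, whose complement adds $O(1/M)$ to the expected error. Let $\varepsilon_j=\xi_j+6\Delta_{r_j}$.

For $l\le\hat\jmath$, Step 2 gives $\|Z_{\hat\jmath}-Z\|\le5\varepsilon_l$. If $\hat\jmath<B$, some $l\le\hat\jmath$ satisfies
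$$4\xi_l<\|Z_{\hat\jmath+1}-Z_l\|\le2\xi_l+12\Delta_{r_{\hat\jmath+1}}.$$
Then $\xi_l<6\Delta_{r_{\hat\jmath+1}}$, so $\varepsilon_l\le2\varepsilon_j$ for all $j>\hat\jmath$. In all cases, $\|Z_{\hat\jmath}-Z\|\le\varepsilon:=10\min_j\varepsilon_j$. Consequently, $L(\hat f)\le\min_{\mathcal F_0}L+2\varepsilon$.

At most $3T/M$ symbols satisfy $|N(i)|>M$, $\tilde\mu(i)>H$, or $\mu_T(i)>H$. Writing $\mu_T=(\mu_T\wedge H)+(\mu_T-H)_+$, we obtain
$$\|\hat\mu-\mu_T\|_1\le L(\hat f)+\|\tilde\mu-\mu_T\|_{(\lceil3T/M\rceil)}\le\min_{\mathcal F_0}L+3\varepsilon.$$
For $r\ge2T/M$, the largest $j$ with $r_j\le r$ satisfies $j\ge B/M$ and $\varepsilon_j=O(\sqrt{T/(rM)}+\Delta_r)$. For smaller $r$ the claim is trivial. We conclude by (5). ∎

*Proof of the upper bounds in Theorem 2.2.* Assume $V\le\log T$, as the other case is trivial. At each time $t\geq2$, apply Theorem 2.1 to $X_1,\dots,X_t$, and evaluate its bound at the window $r\wedge t$. Each step of drift belongs to at most $r$ windows, so the drift terms average to at most $rV/T$.

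For (a), the average regret is $O\big(\sqrt{T/(r\log T)}+rV/T+V/\log T\big)$. Take $r=\lceil T\min\{1,(V^2\log T)^{-1/3}\}\rceil$.

For (b), bound the regret by $3/2$ at the times $t<r$. Since $V\ge1$, the average regret is $O\big(\sqrt{VT/(r\log^2T)}+rV/T\big)$. Take $r=\lceil T(V\log^2T)^{-1/3}\rceil$. ∎

### 3.4 A Polynomial-Time Version

**Proposition 3.6.** *For large $T$, Theorem 2.1(a) holds for a polynomial-time algorithm if $\log T$ is replaced by $\log T/\log\log T$.*

*Proof.* Take $M=\lfloor\log T/(200\log\log T)\rfloor$, and merge the blocks into $M^2$ consecutive runs of $B/M^2$ blocks. Let $\mathcal F_0$ contain all functions of the merged profile that take values in $\Theta\cap[0,H]$ and vanish unless $1\le|y|\le M$. There are at most $(M^2+1)^M\le B$ such merged profiles, so $\log|\mathcal F_0|\le B^7$. The analysis of Algorithm 1 is unchanged once we verify (5).

Apply the flagging construction to the runs, which gives $\mathbb E|R|=O(VT/M^2)$. Condition on the flags, the flagged samples, and all merged profiles. Symbols outside $R$ with equal merged profiles are then exchangeable. For symmetric $A$ and $i\notin R$, the conditional mean of $A(X)(i)\wedge H$ therefore depends only on the merged profile of $i$. Jensen's inequality and rounding give (5), since the symbols in $R$ cost at most $H|R|$.

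Finally, $\hat G_j(f)$ is a sum over merged profiles, and each term depends on one value of $f$. The optimizations over $f$ in Steps 2 and 3 thus split into at most $B$ searches over $\Theta$. Each symbol contributes at most $4^M$ vectors $z$, and the polynomials $p_a$ are given by Jackson's explicit construction. ∎

## 4 LOWER BOUNDS

In both constructions, we draw a random trajectory and bound its expected regret from below.

### 4.1 The Drift Can Encode the Labels

*Proof of the lower bound in Theorem 2.2(b).* By monotonicity, assume $1\le V\le\log T$. For a constant $\alpha\in(0,1/2]$ to be chosen, set
$$J=\lceil20\log T\rceil,\qquad\ell=\Big\lfloor\frac{\alpha T}J\Big\rfloor,\qquad k=2\Big\lfloor\frac{V\ell}{8J}\Big\rfloor,\qquad\rho=\Big(\frac{Vk}T\Big)^{1/3}\le\frac12.$$
We use the symbols $1,\dots,k$ and one extra symbol that receives the remaining mass, which is always at least $3/4$.

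The first phase has $J$ epochs of length $\ell$. In each epoch, each $i\in[k]$ is independently *on* or *off* with equal probability. Its mass is $1/\ell$ if it is on, and zero otherwise.

The second phase fills the remaining time with epochs of length $s=\lceil k/\rho^2\rceil$, the last of which may be shorter. In each epoch, each pair $(2i-1,2i)$ receives the masses $(1\pm\rho)/(4k)$ in an independent random order.

The drift is at most $Jk/\ell\le V/4$ in the first phase, $1/4$ at the transition, and $(T/s)\rho/4\le V/4$ in the second phase. The total is at most $V$.

Fix a time in the second phase. Reversing one pair in the current epoch changes the law of the samples by a Kullback–Leibler divergence of at most $3s\rho^2/k\le6$. By Assouad's lemma, every estimator has expected error $\Omega(\rho)$ at that time.

The oracle recognizes the extra symbol as the majority symbol, except with probability $e^{-t/8}$ at time $t$. In the first phase, it outputs the point mass on this symbol, and its error is at most $k/\ell+e^{-t/8}$.

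In the second phase, the oracle matches each other label to the symbol that was on in every first-phase epoch where the label appeared. It then outputs the corresponding masses, or zero if the matching is not a well-defined bijection. For $i\ne i'$, each epoch independently has probability at least $(1-1/e)/4>1/7$ that $i$ appears while $i'$ is off. The matching therefore fails with probability at most $k^2(6/7)^J\le1/T$.

The oracle's average expected error is thus at most $\alpha V/\log T+O(1/T)$. For an absolute constant $c>0$, we obtain
$$\mathrm{Reg}_\kappa(T,V)\ge c\,\alpha^{1/3}\Big(\frac V{\log T}\Big)^{2/3}-\frac{\kappa\alpha V}{\log T}-O(\kappa/T).$$
Choose $\alpha$ so that $\kappa\alpha^{2/3}\le c/2$. ∎

### 4.2 The Drift Can Hide the Best Estimate

For leading constant one, there is a second obstacle. In each epoch, almost all symbols share one probability, which the oracle knows and the samples do not reveal. The next proposition provides the priors. Its last property keeps the drift between epochs small.

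**Proposition 4.1.** *Let $d$ be a positive integer, $4\le U\le d^2$, and $\rho=\sqrt U/d$. There are distributions $\Pi_0,\Pi_1$ on $[0,U]$ with the same first $d$ moments, and points $a_0=1$ and $a_1\ge1+\Omega(\rho)$, such that for $\sigma\in\{0,1\}$,*
$$\Pi_\sigma(\{a_\sigma\})\ge0.99,\qquad\mathbb E_{u\sim\Pi_\sigma}|u-1|=O(\rho).$$

The proof is deferred to Appendix A.

*Proof of the lower bound in Theorem 2.2(a).* We first reduce to symmetric learners on trajectories supported in $[T]$. Given an estimator $A$, rename the observed symbols by a uniformly random injection into $[3T]$ and run $A$. Keep its outputs on these symbols, output zero elsewhere, and average over the injection. This defines a symmetric estimator $\bar A$.

Under a uniformly random permutation $\pi$ of $[3T]$, each unobserved label has mass zero with conditional probability at least $1/2$, so zero is an optimal estimate for it. By convexity, the risk of $\bar A$ on $\mu$ is at most the average risk of $A$ on $\pi\mu$, at every time. Both $\mathrm{opt}_t$ and the drift are invariant under $\pi$. We may thus assume that $A$ is symmetric, with total mass at most $2$.

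*Construction.* Let $d=\lceil2\log T\rceil$, and assume $V\le d$ by monotonicity. For a small absolute constant $c_1$, set
$$J=1+\lfloor c_1(V^2d)^{1/3}\rfloor,\qquad k=\lfloor T/40\rfloor,\qquad\gamma=\frac{400}J,\qquad U=\frac d{2e^2\gamma}.$$
Proposition 4.1 applies with
$$\rho=\Theta\big(\sqrt{J/d}\big)=\Theta\big((V/d)^{1/3}+d^{-1/2}\big).$$
For small $c_1$, the common mean $m$ of the priors lies in $[3/4,5/4]$.

Split time into $J$ nearly equal epochs. Independently in each epoch, draw a uniform bit $\sigma$ and then i.i.d. weights $u_1,\dots,u_k\sim\Pi_\sigma$. Use the distribution proportional to $u$, or the uniform distribution if $u=0$.

By Hoeffding's inequality, with probability $1-O(1/T)$ every epoch satisfies $k/2\le|u|\le2k$ and $\sum_i|u_i-1|=O(k\rho)$. On this event, each distribution is within $O(\rho)$ of uniform. The total drift is then $O((J-1)\sqrt{J/d})$, which is at most $V$ for small $c_1$. The complement contributes $O(1/T)$ to the expected regret. It therefore suffices to show that the unconditional expected regret is $\Omega(\rho)$ at each $t\ge T/2$. Fix such a $t$, and let $\sigma$ and $u$ belong to its epoch.

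*The bit is hidden.* Let $W_i\sim\mathrm{Poi}(\gamma u_i)$ be independent given $u$. Expand the Poisson probabilities in powers of $u_i$. The terms of degree at most $d$ agree under the two priors, so the two laws of $W_i$ have total variation distance at most
$$\sum_{l>d}\frac{(2\gamma U)^l}{l!}\le e^{-d}.$$
The two laws of $W$ are thus within $ke^{-d}=o(1)$. With probability $1-o(1)$, we have $|W|\ge2T/J$, and a random ordering of these counts simulates the samples of the epoch. Earlier epochs are independent of $\sigma$. Hence every test for $\sigma$ based on $X_1,\dots,X_t$ errs with probability at least $1/2-o(1)$.

*The bit is useful.* Put $b_\sigma=a_\sigma/(km)$ and $\tilde p_i=u_i/(km)$. Then $\mathbb E\|\tilde p-\mu_t\|_1=O(U/\sqrt k)$. Call $i$ *clear* if it has been observed and
$$\Pr(u_i=a_\sigma\mid X_1,\dots,X_t,\sigma)\ge2/3.$$
By Markov's inequality, this inequality fails with probability at most $0.03$. With probability at least $0.98$, the weight of $i$ is at least $1$ during at least half of the first $t$ steps. So $i$ is unobserved with probability at most $0.02+e^{-5}+o(1)$. Each $i\in[k]$ is therefore clear with probability at least $0.9$.

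Let $A_\sigma$ output $b_\sigma$ on clear symbols and agree with $A$ elsewhere. The prior is exchangeable, so being clear depends only on the pattern of repetitions in the sample. Thus $A_0$ and $A_1$ extend to symmetric estimators, and $\mathrm{opt}_t$ is at most the risk of $A_\sigma$. For a clear symbol, the triangle inequality gives
$$\mathbb E\big[\,|A(i)-\tilde p_i|-|b_\sigma-\tilde p_i|\ \big|\ X_1,\dots,X_t,\sigma\big]\ge\tfrac13|A(i)-b_\sigma|.$$
Since the bit is hidden, $|A(i)-b_\sigma|\ge(b_1-b_0)/2$ with probability at least $1/2-o(1)$. With probability at least $1/3$, this holds and $i$ is clear. Summing over $i$, the expected regret at time $t$ is at least $\Omega(a_1-a_0)-O(U/\sqrt k)=\Omega(\rho)$. ∎

## 5 RELATED WORK

Early work on drift concerns classification and agnostic learning (Bartlett, 1992; Barve and Long, 1996; Mohri and Muñoz Medina, 2012). Mazzetto and Upfal (2023a) determine the minimax risk for drifting distributions on a fixed finite support. The second phase in Section 4.1 is a hypercube construction of the kind they use. Mazzetto and Upfal (2023b) adapt to unknown drift, and Mazzetto (2024) handles arbitrary supports. Step 2 of Algorithm 1 follows the latter, and is a form of the method of Lepski (1990).

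For i.i.d. samples, the relabeling oracle was studied by Valiant and Valiant (2016) in total variation, and by Orlitsky and Suresh (2015) and Han et al. (2025) in relative entropy. We are not aware of an earlier guarantee against this oracle under drift.

Proposition 3.3(i) is a comparison between symmetric and separable rules, a subject that begins with Hannan and Robbins (1955). It was developed by Greenshtein and Ritov (2009), Han and Niles-Weed (2024), and Liang and Han (2025). The last two control permutation mixtures through channel capacity, and we follow this idea with a bound in terms of the sum of Shtarkov (1987). Part (ii) is a soft-covering argument (Han and Verdú, 1993).

Polynomial approximation and moment matching are standard in functional estimation (Cai and Low, 2011; Wu and Yang, 2016; Han et al., 2018). Canonne et al. (2022) use moment-matching priors close to the uniform distribution for tolerant testing. The case $|z|=1$ of our Poisson identity underlies the estimators of Good (1953) and Robbins (1956), and Jana et al. (2023) use it to minimize an estimated squared loss. The selection step in Section 3.2 is the minimum distance method (Devroye and Lugosi, 2001).

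## 6 CONCLUSION

A learner can compete with an oracle that knows the whole unlabeled trajectory exactly when the total drift is $o(\log T)$. We determined the optimal regret for leading constant one and, when $V\ge1$, for every fixed constant of at least three. The rate for constants strictly between one and three remains open, as does attaining the exact rates in polynomial time. Our guarantees are asymptotic, and we have not optimized their constants.

## A DEFERRED PROOFS

*Proof of Proposition 3.3.* Let $Q^{(m)}$ be the average of $m$ of the $Q_i$, sampled uniformly with or without replacement. In either case,
$$\mathbb E\,\chi^2(Q^{(m)}\|Q)=\sum_z\frac{\mathrm{Var}\,Q^{(m)}(z)}{Q(z)}\le\frac1m\sum_z\frac{\frac1k\sum_iQ_i(z)^2}{Q(z)}\le\frac1m\sum_z\max_iQ_i(z)\le\frac\Gamma m.\tag7$$
Total variation is at most $\sqrt{\chi^2}$, which proves (ii).

For (i), let $\pi$ be a uniformly random permutation, and let $\mathbb P$ be the law of the sequence $(\vartheta'_j,y_j)=(\vartheta_{\pi(j)},W_{\pi(j)})$. By equivariance, the risk equals $\mathbb E_{\mathbb P}\sum_j|a_j(y)-\vartheta'_j|$.

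Given $\pi(1),\dots,\pi(j-1)$ and the earlier pairs, the law of the $j$th pair is the average of the remaining $k-j+1$ distributions $Q_i$. The chain rule, convexity, and (7) give
$$\mathrm{KL}(\mathbb P\|Q^{\otimes k})\le\sum_{m=1}^k\frac\Gamma m\le\Gamma(1+\log k).$$
Let $\mathrm{KL}_y$ be the divergence between the conditional laws of $\vartheta'$ given $y=(y_1,\dots,y_k)$ under these two measures. By the chain rule again, $\mathbb E_{\mathbb P}\mathrm{KL}_y\le\Gamma(1+\log k)$.

Under $Q^{\otimes k}$ and given $y$, the loss is a sum of $k$ independent variables in $[0,h]$. Its mean is at least $\sum_j\beta(y_j)$, where $\beta(y_j)=\min_x\mathbb E_Q[|x-\vartheta|\mid y_j]$. Hoeffding's lemma and the variational formula for relative entropy give
$$\mathbb E_{\mathbb P}\Big[\sum_j|a_j(y)-\vartheta_j'|\ \Big|\ y\Big]\ge\sum_j\beta(y_j)-h\sqrt{k\,\mathrm{KL}_y/2}.$$
Each pair has marginal law $Q$ under $\mathbb P$, so $\mathbb E\beta(y_j)=\beta$. Taking expectations and applying Jensen's inequality proves (i). ∎

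*Proof of Proposition 4.1.* Let $x(\varphi)=U(1-\cos\varphi)/2$, and choose $\varphi_0\in(0,\pi/3]$ with $x(\varphi_0)=1$. For a small absolute constant $\eta\in(0,1)$, put
$$\varphi_*=\varphi_0+\frac\eta{8d+1},\qquad\varphi_j=\varphi_0+\frac{2\pi j}{8d+1}\quad(|j|\le4d),\qquad a_1=x(\varphi_*).$$
Let
$$K_m(\varphi)=\frac{\sin((2m+1)\varphi/2)}{(2m+1)\sin(\varphi/2)}$$
be the normalized Dirichlet kernel. If $p$ is a polynomial of degree at most $d$, then $\varphi\mapsto p(x(\varphi))K_d(\varphi_*-\varphi)^3$ is a trigonometric polynomial of degree at most $4d$. Interpolating it at the points $\varphi_j$ and evaluating at $\varphi_*$ gives
$$p(a_1)=\sum_jw_j\,p(x(\varphi_j)),\qquad w_j=K_{4d}(\varphi_*-\varphi_j)\,K_d(\varphi_*-\varphi_j)^3.\tag8$$
For $j\ne0$, the numerator of $K_{4d}(\varphi_*-\varphi_j)$ is $\pm\sin(\eta/2)$, and the denominators of both kernels have absolute value $\Omega(|j|)$. Thus $|w_j|=O(\eta/j^4)$. Taking $p=1$ gives $w_0=1-O(\eta)$.

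Let $\Pi_0$ and $\Pi_1$ be the normalizations of
$$\sum_j(w_j)_+\,\delta_{x(\varphi_j)}\qquad\text{and}\qquad\delta_{a_1}+\sum_j(-w_j)_+\,\delta_{x(\varphi_j)}.$$
By (8), these measures have the same total mass and the same first $d$ moments. For small $\eta$, we have $\Pi_\sigma(\{a_\sigma\})\ge0.99$.

Finally, $x'(\varphi_0)=\sqrt{U-1}$ and $x$ is convex on $[0,\pi/2]$, so $a_1-1\ge\eta\sqrt{U-1}/(8d+1)=\Omega(\rho)$. Since $|x''|\le U/2$ and $\rho\le1$, Taylor's theorem gives $a_1-1=O(\rho)$ and $|x(\varphi_j)-1|=O(\rho j^2)$. Therefore
$$\mathbb E_{\Pi_\sigma}|u-1|=O\Big(\rho+\rho\sum_{j\ne0}j^{-2}\Big)=O(\rho).\qquad∎$$
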